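\documentclass[preprint,12pt]{elsarticle}
\usepackage{amsmath,amssymb}
\newtheorem{definition}{Definition}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newenvironment{proof}{\noindent{\sf Proof.}}{\hfill$\boxtimes$\par\medskip}
\renewcommand{\phi}{\varphi}
\renewcommand{\epsilon}{\varepsilon}
\newcommand{\ms}{\mathsf{s}}
\newcommand{\ma}{\mathsf{a}}
\newcommand{\ml}{\mathsf{lim}}
\newcommand{\Nx}{{\bigcirc}}
\newcommand{\Un}{\mathbin{\mathsf{U}}}
\newcommand{\Wk}{\mathbin{\mathsf{W}}}
\newcommand{\lo}{\mathrm{lo}}
\newcommand{\hi}{\mathrm{hi}}
\newcommand{\risk}{\mathrm{risk}}

\begin{document}
\begin{frontmatter}
\title{Long-Term Goals of Coalitions in Stochastic Games:\\ Completeness and Decidability in the Qualitative Case}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
The article studies the ability of a coalition to achieve a temporal goal surely, with probability one, or with probability arbitrarily close to one. The games are concurrent and stochastic, have a fixed finite set of agents, and may have infinitely many states. Each modality specifies whether the coalition plays purely, randomizes independently, or shares its randomness. Over games with finitely many actions in each state, satisfiability is shown to be 2EXPTIME-complete for arbitrary linear-time goals and EXPTIME-complete for goals with one temporal operator. For the latter goals, the sure and almost-sure modalities are given a sound and complete axiomatization. If infinite sets of actions are allowed, then this finitary system is strongly complete for formulae without the empty coalition. With the empty coalition, no strongly sound finitary system is strongly complete.
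\end{abstract}
\end{frontmatter}

\section{Introduction}

Consider a drone $a$ that has to land on a ship $b$. In each round the drone either descends or keeps hovering, which improves its estimate of the motion of the deck. A descent after $n$ rounds of hovering ends in a crash with probability $2^{-n-1}$. By waiting long enough, the drone can bring the probability of a safe landing as close to one as it likes. We say that it lands {\em limit-surely}:
$$[a]_{\ml}(\mbox{``Eventually land''}).$$
No single strategy succeeds with probability one, so the drone cannot land {\em almost surely}:
$$\neg[a]_{\ma}(\mbox{``Eventually land''}).$$
If a bad descent only sent the drone back into the air, then it could land almost surely by trying again and again. It still could not land {\em surely}, because every descent might go wrong.

The power of a coalition also depends on how it randomizes. Suppose, adapting an example from~\cite{brice1}, that the drone and the ship must exchange a message over one of two channels. In each round a jammer blocks one channel. If $a$ and $b$ tune to different channels, they lose contact for good. If both tune to the blocked channel, they may try again. With a common coin they succeed almost surely. With private coins they do not: any randomization risks the loss of contact, and a deterministic choice can be jammed. Using superscript 2 for shared and superscript 1 for independent randomization, we have
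$$[a,b]^2_{\ma}(\mbox{``Eventually connect''})\wedge\neg[a,b]^1_{\ma}(\mbox{``Eventually connect''}).$$
This article asks which combinations of such statements are consistent.

Without probabilities the answer is well understood. Pauly axiomatized one-step coalition power~\cite{pauly}. Alur, Henzinger, and Kupferman added temporal goals in the logics ATL and ATL$^*$~\cite{ahk}. Goranko and van Drimmelen axiomatized ATL~\cite{gd}, and Schewe proved that satisfiability of ATL$^*$ is 2EXPTIME-complete~\cite{schewe}.

The three modes of winning above are those of the Randomized ATL of de Alfaro, Henzinger, and Kupferman~\cite{dhk}. Chen and Lu introduced the logics PATL and PATL$^*$, which have numerical thresholds~\cite{chenlu}. Brice, Henzinger, Montaseri, Shafiee, and Thejaswini separated independent from shared randomization in the logic IRATL~\cite{brice1} and determined the complexity of model checking its qualitative fragment~\cite{brice2}. These works evaluate a formula in a given finite game. Naumov and Ros~\cite{nr} pointed out the lack of completeness theorems for probabilistic extensions of ATL. They axiomatized a one-step modality in which probability measures only the chance of avoiding failure states. Their incompleteness theorem rests on the fact that, for the empty coalition, probabilities arbitrarily close to one amount to probability one. Zhang, Song, Chen, and Wu~\cite{zhang} gave a satisfiability procedure for a fixed-point logic with one-step thresholds. That logic is incomparable with PATL, whose satisfiability they list as open.

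More is known for Markov chains. Lehmann and Shelah~\cite{ls} and Hart and Sharir~\cite{hs} axiomatized qualitative temporal logics. Br\'azdil, Forejt, K\v{r}et\'insk\'y, and Ku\v{c}era proved that satisfiability of qualitative PCTL is EXPTIME-complete~\cite{bfkk}. Fournier and Gimbert placed the logic that combines sure and almost-sure linear-time goals in $\mbox{3NEXPTIME}\cap\mbox{co-3NEXPTIME}$~\cite{fg}. With arbitrary thresholds, satisfiability and validity of PCTL are highly undecidable~\cite{ck}, which is the reason to concentrate on qualitative modalities. We know of no earlier completeness theorem or satisfiability procedure for these modalities in concurrent games with temporal goals.

\section{Outline of the Contribution}

Section~\ref{syntax} defines a language in which all three modes and all three kinds of strategies can be nested freely. Section~\ref{system} gives a logical system for the sure and almost-sure modalities with the goals of ATL. Probability contributes a single new inference rule to this system. We prove soundness in Section~\ref{soundness} and completeness in Section~\ref{completeness}. There we also prove strong completeness, over games with arbitrary sets of actions, for formulae without the empty coalition. Section~\ref{incompleteness} shows that both of these conditions are needed.

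Section~\ref{decidability} treats the full language over games with finitely many actions in each state. Its main result, Theorem~\ref{elimination}, removes probability from the satisfiability problem. A formula has a stochastic model exactly when it holds in a {\em diagram}, a labeled graph in which some steps are marked as faulty. Roughly, ``almost surely'' becomes ``whenever there are finitely many faults'', and ``limit-surely'' becomes ``whenever there are no faults after the coalition stops waiting''. Diagrams are definable in CTL$^*$, which yields tight complexity bounds. The bounds cover Randomized ATL, qualitative IRATL, and qualitative PATL and PATL$^*$ with shared randomness. They also lower the bound of~\cite{fg} for Markov chains to 2EXPTIME.

Throughout the article, games may have infinitely many states. Satisfiability in finite games is a different problem, which we do not solve.

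\section{Syntax and Semantics}\label{syntax}

Fix a finite nonempty set $A$ of agents and a countably infinite set of propositional variables. Subsets of $A$ are called coalitions.

\begin{definition}
Formulae $\phi$ of language $\Phi$ and goals $\gamma$ are given by
\begin{align*}
\phi&:= v\mid\neg\phi\mid\phi\to\phi\mid[C]^r_m\gamma,\\
\gamma&:=\phi\mid\neg\gamma\mid\gamma\to\gamma\mid\Nx\gamma\mid\gamma\Un\gamma\mid\gamma\Wk\gamma,
\end{align*}
where $C\subseteq A$, $r\in\{0,1,2\}$, and the mode $m$ is one of $\ms$, $\ma$, and $\ml$.
\end{definition}

The temporal operators are ``next'', ``until'', and ``weak until''. A goal is {\em simple} if it is $\Nx\phi$, $\phi\Un\psi$, or $\phi\Wk\psi$ for formulae $\phi$ and $\psi$. A formula $c=[C]^r_m\gamma$ is called a {\em claim}, and we write $C_c$ and $\gamma_c$ for its coalition and goal. All probability distributions on states and on actions have countable support.

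\begin{definition}
A stochastic game consists of
\begin{enumerate}
\item a set $S$ of states,
\item a nonempty set $D_s$ of actions for each $s\in S$,
\item a distribution $P(s,\delta,\cdot)$ on $S$ for each $s\in S$ and $\delta\in D_s^A$,
\item a set $\pi(v)\subseteq S$ for each variable $v$.
\end{enumerate}
The game is locally finite if each set $D_s$ is finite.
\end{definition}

An element of $D_s^C$ is a {\em profile} of $C$. State $t$ is {\em possible} after $s$ under such a profile if $P(s,\delta,t)>0$ for some $\delta\in D_s^A$ that extends it. It is possible under a distribution on $D_s^C$ if it is possible under a profile in the support.

A {\em history} is a nonempty finite sequence of states, and a {\em play} is an infinite one. A {\em strategy} of $C$ maps each history ending in $s$ to a distribution on $D_s^C$. The strategy has {\em level} 0 if these distributions are point masses and level 1 if they are products over the members of $C$. Every strategy has level 2. A play extending history $h$ {\em agrees} with strategy $\sigma$ if each state after $h$ is possible under the distribution that $\sigma$ assigns to the preceding history.

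Strategies $\sigma$ of $C$ and $\tau$ of $A\setminus C$, whose choices in each round are independent, induce the usual measure $\Pr_h^{\sigma,\tau}$ on the plays extending $h$. Goals are evaluated on plays as in linear temporal logic, always from the first state of the play. For a goal $\gamma$ that is clear from the context, let
$$\risk(\sigma,h)=\sup\nolimits_\tau\Pr\nolimits_h^{\sigma,\tau}(\neg\gamma),$$
where $\tau$ ranges over all strategies of $A\setminus C$.

\begin{definition}\label{sat}
Claim $[C]^r_m\gamma$ is won from history $h$ when
\begin{enumerate}
\item $m=\ms$ and $C$ has a strategy of level $r$ such that every play that extends $h$ and agrees with it satisfies $\gamma$, or
\item $m=\ma$ and $C$ has a strategy $\sigma$ of level $r$ with $\risk(\sigma,h)=0$, or
\item $m=\ml$ and for each $\epsilon>0$ coalition $C$ has a strategy $\sigma$ of level $r$ with $\risk(\sigma,h)\le\epsilon$.
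\end{enumerate}
For a claim $c$, let $s\Vdash c$ if $c$ is won from the one-state history $s$. Let $s\Vdash v$ if $s\in\pi(v)$. Boolean connectives have their usual meaning.
\end{definition}

A strategy as in item 1 or 2 is a {\em witness}. Sometimes the level makes no difference. To record this, for $c=[C]^r_m\gamma$ let
$$
\lo(c)=\begin{cases}0,&\mbox{if } m=\ms,\\ \min\{r,|C|\},&\mbox{otherwise},\end{cases}
\qquad
\hi(c)=\begin{cases}2,&\mbox{if } m=\ms\mbox{ or }C=A,\\ r,&\mbox{otherwise}.\end{cases}
$$

\section{Logical System}\label{system}

We abbreviate $[C]^0_{\ms}\gamma$ to $[C]\gamma$. Language $\Psi\subseteq\Phi$ is given by
$$\phi:=v\mid\neg\phi\mid\phi\to\phi\mid[C]\Nx\phi\mid[C](\phi\Wk\phi)\mid[C](\phi\Un\phi)\mid[C]^r_{\ma}(\phi\Un\phi).$$
Almost-sure versions of $\Nx$ and $\Wk$ would add nothing. A violation of such a goal shows on a finite prefix of the play, so almost-sure and sure winning coincide for it. Let $\Psi^+$ consist of the formulae of $\Psi$ that do not mention the empty coalition.

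The axioms of our system are the propositional tautologies in $\Psi$ and
\begin{enumerate}
\item Cooperation: $[B]\Nx(\phi\to\psi)\to([C]\Nx\phi\to[B\cup C]\Nx\psi)$ for disjoint $B$ and $C$,
\item Fixed Point: $c\leftrightarrow\psi\vee(\phi\wedge[C_c]\Nx c)$ for each claim $c\in\Psi$ with goal $\phi\Un\psi$ or $\phi\Wk\psi$,
\item Unreachability of Falsehood: $\neg[C]^r_{\ma}(\top\Un\bot)$.
\end{enumerate}
Besides Modus Ponens, the system has the Necessitation, the Induction, and the Coinduction rules, familiar from ATL~\cite{gd}:
$$
\frac{\phi}{[C]\Nx\phi}\qquad
\frac{\psi\vee(\phi\wedge[C]\Nx\theta)\to\theta}{[C](\phi\Un\psi)\to\theta}\qquad
\frac{\theta\to\psi\vee(\phi\wedge[C]\Nx\theta)}{\theta\to[C](\phi\Wk\psi)}.
$$
Induction is not sound for the almost-sure mode. Its place is taken by the Progress rule
$$
\frac{\theta\to\phi\wedge e\wedge\neg\psi'\wedge[B]\Nx(e\to\theta\vee c)}{\theta\to c},
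$$
where $e=[C]^{r'}_{\ma}(\phi'\Un\psi')$, $c=[B\cup C]^r_{\ma}(\phi\Un\psi)$, $B\cap C=\varnothing$, and $\lo(e)\le\hi(c)$. Informally, coalition $C$ almost surely takes the play out of $\theta$ by pursuing its own goal, while coalition $B$ makes sure that the only way out leads to $c$.

We write $\vdash\phi$ if $\phi$ is a theorem of this system, and $X\vdash\phi$ if $\phi$ follows from $X$ and the theorems by Modus Ponens alone. Necessitation and Cooperation with $B=\varnothing$ show that $\vdash\phi\to\psi$ implies $\vdash[C]\Nx\phi\to[C]\Nx\psi$. We use this monotonicity without comment.

\section{Soundness}\label{soundness}

We start with two facts about the full language $\Phi$. The first says that a coalition can always keep a claim winnable for one more round without randomizing.

\begin{lemma}\label{step}
Let $c$ be a claim and $h$ be a history ending in $s$. If $c$ has mode $\ml$, assume that $D_s$ is finite.
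\begin{enumerate}
\item A witness $\sigma$ for $c$ from $h$ is a witness from $ht$ for each state $t$ possible under $\sigma(h)$.
\item Claim $c$ is won from $h$ iff $C_c$ has a profile such that $c$ is won from $ht$ for each state $t$ possible under this profile.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that $\sigma(h)$ gives weight $q$ to profile $\delta$ and that $P(s,\delta',t)=p$ for an extension $\delta'$ of $\delta$. The opponents may play their part of $\delta'$ and continue arbitrarily, so
\begin{equation}\label{riskstep}
\risk(\sigma,h)\ge pq\cdot\risk(\sigma,ht).
\end{equation}
This proves item 1 for mode $\ma$. For mode $\ms$ it is immediate. In these two modes, any profile in the support of $\sigma(h)$ proves the forward direction of item 2. In mode $\ml$, take strategies $\sigma_n$ whose risks at $h$ tend to 0. Some profile has weight at least $1/|D_s^{C_c}|$ in $\sigma_n(h)$ for infinitely many $n$, and by (\ref{riskstep}) it is as required. For the converse, the coalition plays the given profile and continues from $ht$ with a witness, or with a strategy of risk at most $\epsilon$.
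\end{proof}

\begin{lemma}\label{levels}
Replacing the superscript of a claim $c$ by $\lo(c)$ or by $\hi(c)$ does not change the set of histories from which it is won.
\end{lemma}
\begin{proof}
Every strategy of the empty coalition has level 0, and every strategy of a singleton has level 1. A sure witness remains a witness if each distribution is replaced by a profile in its support. Finally, let $\sigma$ be a strategy of $A$. It reaches countably many histories. Draw in advance, independently for each such history $h'$, a profile according to $\sigma(h')$. The measure induced by $\sigma$ is the average of the measures induced by the resulting strategies of level 0. Hence one of them has risk no greater than that of $\sigma$.
\end{proof}

\begin{lemma}\label{progress}
If the premise of the Progress rule is true in all states of a game, then so is its conclusion.
\end{lemma}
\begin{proof}
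Let $s\Vdash\theta$. Then $s\Vdash e$, and by Lemma~\ref{levels} there is a witness $\sigma$ for $e$ of level $\lo(e)$. Coalition $B\cup C$ plays as follows. Until $c$ becomes true, $C$ follows $\sigma$ and $B$ chooses a profile that guarantees $e\to\theta\vee c$ in the next state. At the first state where $c$ is true, all members switch to a witness for $c$.

We check that $\theta$ holds in all states before the switch, so that this strategy is well defined. Suppose that $\theta$ has held so far and that the next state is $t$. By Lemma~\ref{step}, claim $e$ is won from the history ending in $t$. Formula $\psi'$ was false in all earlier states, so $t\Vdash e$. Thus $t\Vdash\theta\vee c$.

A play on which the switch never occurs does not reach $\psi'$, although $C$ follows $\sigma$ throughout. Such plays have probability 0. Since $\phi$ holds before the switch, goal $\phi\Un\psi$ has probability 1. The strategy has level $\hi(c)$, because $\lo(e)\le\hi(c)$. Therefore $s\Vdash c$ by Lemma~\ref{levels}.
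\end{proof}

\begin{theorem}\label{sound}
If $\vdash\phi$, then $\phi$ is true in every state of every stochastic game.
\end{theorem}
\begin{proof}
Formula $[C]\Nx\phi$ says that $C$ has a profile under which all possible states satisfy $\phi$. This gives Necessitation and, by joining two profiles, Cooperation. Unreachability of Falsehood is immediate. Both sides of Fixed Point are true at $s$ if $s\Vdash\psi$ and false if $s\Vdash\neg\phi\wedge\neg\psi$. Otherwise $c$ is won from $st$ iff $t\Vdash c$, and Lemma~\ref{step} applies.

Under the premise of Coinduction, $C$ can keep the play in $\theta\wedge\phi$ until $\psi$ holds. Under the premise of Induction, a state satisfying $\neg\theta$ satisfies $\neg\psi$, and either it satisfies $\neg\phi$ or each profile of $C$ has a possible successor satisfying $\neg\theta$. From such a state, every strategy of $C$ agrees with a play that violates $\phi\Un\psi$. The remaining rule is covered by Lemma~\ref{progress}.
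\end{proof}

\section{Completeness}\label{completeness}

We first define diagrams and turn them into games. This is done for the full language $\Phi$, because Section~\ref{decidability} needs it. We then build a diagram for each consistent formula of $\Psi$.

Fix a finite set $\Gamma$ of claims that contains all claims occurring inside its members. The empty coalition has only one strategy, so $[\varnothing]^r_{\ml}\gamma$ is equivalent to $[\varnothing]^r_{\ma}\gamma$. We assume that claims of the first kind have been replaced and do not occur in $\Gamma$.

A {\em vote} is an element of $\Gamma\cup\{\mathit{idle},\mathit{keep},\mathit{go}\}$. A {\em ballot} consists of a vote for each agent and a number $\lambda\in\{0,1,2\}$. Informally, an agent votes $c$ to start working on $c$, votes $\mathit{keep}$ to continue, and votes $\mathit{go}$ to stop waiting. The number $\lambda$ is the level of randomization that takes effect in this round. A {\em $c$-ballot} is one in which all agents outside $C_c$ vote $\mathit{idle}$ and $\lambda\le\hi(c)$. Voting for formulae is a standard device~\cite{gd,nr}, and the distinction between starting and continuing a strategy comes from~\cite{schewe}.

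We consider directed graphs in which each node $x$ carries a set $L(x)$ of variables and claims from $\Gamma$. These sets determine the truth of their Boolean combinations at nodes, and hence of the goals $\gamma_c$ on infinite paths. Each node also carries three labels that describe any step into it: a ballot, a bit that says whether the step is {\em faulty}, and a {\em tag}. The tag is $\mathit{none}$, $\mathit{open}(c)$, or $\mathit{cont}(c)$, where $c\in\Gamma$. Tags mark the paths that refute false claims.

On a path $x_0,x_1,\dots$, step $n$ leads from $x_n$ to $x_{n+1}$. A step is {\em clean for $c$} if it is not faulty and its ballot has $\lambda\ge\lo(c)$. An {\em attempt} is a pair $(c,i)$ such that $c\in L(x_i)$ and all members of $C_c$ vote $c$ at step $i$. It is {\em running} at step $n\ge i$ if at each of the steps $i+1,\dots,n$ each member votes $\mathit{keep}$ or $\mathit{go}$. Distinct attempts running at the same step have disjoint coalitions. An attempt of mode $\ml$ is {\em launched} at the first step after $i$ at which it is running and all members vote $\mathit{go}$.

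\begin{definition}\label{binding}
An attempt $(c,i)$ on an infinite path is binding if it is running at all steps $n\ge i$ and
\begin{enumerate}
\item $c$ has mode $\ms$, or
\item $c$ has mode $\ma$ and all but finitely many steps are clean for $c$, or
\item $c$ has mode $\ml$, the attempt is launched, and the launch step and all later steps are clean for $c$.
\end{enumerate}
The attempt succeeds if $x_i,x_{i+1},\dots$ satisfies $\gamma_c$.
\end{definition}

\begin{definition}\label{diagram}
A graph labeled as above is a diagram if the following hold for each node $x$, ballot $b$, and claim $c\in\Gamma$.
\begin{enumerate}
\item[D1.] Node $x$ has a successor with ballot $b$, tag $\mathit{none}$, and no fault.
\item[D2.] If $c\notin L(x)$ and $b$ is a $c$-ballot, then $x$ has a successor with ballot $b$ and tag $\mathit{open}(c)$.
\item[D3.] If $x$ has tag $\mathit{open}(c)$ or $\mathit{cont}(c)$ and $b$ is a $c$-ballot, then $x$ has a successor with ballot $b$ and tag $\mathit{cont}(c)$.
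\item[D4.] On every infinite path, all binding attempts succeed.
\item[D5.] Every infinite path whose steps have tags $\mathit{open}(c),\mathit{cont}(c),\mathit{cont}(c),\dots$ violates $\gamma_c$. If $c$ has mode $\ma$, then finitely many of its steps are faulty. If $c$ has mode $\ml$, then no step after the first is faulty.
\end{enumerate}
\end{definition}

We now define the {\em canonical game} of a diagram. As in the infinite Markov chains of~\cite{ls,bfkk}, unwanted transitions receive summable probabilities. Let $\eta_n=2^{-n-2}$ and $k_n=|A|^2/\eta_n$. The states are the pairs $(x,n)$, where $x$ is a node and $n\ge0$. The variables true at $(x,n)$ are those in $L(x)$.

An action at $(x,n)$ consists of a vote, an optional announcement of a {\em code} from $\{1,\dots,k_n^2\}$, and a {\em blacklist} of at most $|A|k_n$ codes. A profile of $A$ determines a ballot as follows. The votes are the ones cast. Discard the announcements of codes that are on some blacklist. Then $\lambda=2$ if two remaining announcements are equal, $\lambda=0$ if none remain, and $\lambda=1$ otherwise. This exploits the difficulty of agreeing on an unpredictable value with private coins, which also underlies the duality gap in team games~\cite{sv}.

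For each $x$ and $b$, select one successor for each applicable instance of D1--D3. There are at most $|\Gamma|+2$ of them, and their tags are distinct. The {\em main} successor is the one from D3 if it exists and has no fault, and the one from D1 otherwise. Under ballot $b$, the game moves from $(x,n)$ to $(y,n+1)$ with probability $\eta_n/(|\Gamma|+1)$ for each selected $y$ other than the main one. The main successor receives the remaining probability, which is at least $1-\eta_n$. The canonical game is countable and locally finite.

\begin{lemma}\label{truth}
Let all claims in $\phi$ belong to $\Gamma$. Then $(x,n)\Vdash\phi$ iff $\phi$ is true at node $x$.
\end{lemma}
\begin{proof}
We use induction on $\phi$. Only the case of a claim $c=[C]^r_m\gamma$ needs attention. By the induction hypothesis, a play that follows the transitions of the game satisfies $\gamma$ iff the underlying path does.

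\noindent$(\Leftarrow):$ Let $c\in L(x)$. The members of $C$ vote $c$ and then $\mathit{keep}$, with empty blacklists. If $\lo(c)=1$, one member announces a uniformly random code in each round. If $\lo(c)=2$, all members announce the same uniformly random code. No other announcements are made by $C$. This strategy has level $\lo(c)$.

At a state $(y,j)$, the blacklisted codes form a fraction of at most $|A|^2k_j/k_j^2=\eta_j$ of all codes, and the main successor has no fault. Thus the step fails to be clean for $c$ with probability at most $2\eta_j$, whatever the opponents do. In mode $\ms$, the attempt is binding on every play. In mode $\ma$, it is binding almost surely by the Borel--Cantelli lemma. In mode $\ml$, let the members vote $\mathit{go}$ when the second component of the state equals some $J>n$. The attempt is then binding with probability at least $1-\sum_{j\ge J}2\eta_j$, which tends to 1 as $J$ grows. In each case D4 gives $(x,n)\Vdash c$.

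\noindent$(\Rightarrow):$ Let $c\notin L(x)$ and let $\sigma$ be a strategy of $C$ of level $r$. The opponents vote $\mathit{idle}$ and announce nothing. If $\hi(c)=2$, then every ballot is a $c$-ballot. Otherwise there is an opponent, and this agent blacklists, for each member of $C$, the $k_j$ codes that the member is most likely to announce in the current round. If $r=0$, this forces $\lambda=0$. If $r=1$, each member announces any given remaining code with probability at most $1/k_j$. By independence, $\lambda=2$ has probability at most $|A|^2/k_j=\eta_j$. In all cases, the ballot at a state $(y,j)$ is a $c$-ballot with conditional probability at least $1-\eta_j$.

Call a play {\em spoiling} if all its ballots are $c$-ballots and its steps have tags $\mathit{open}(c),\mathit{cont}(c),\mathit{cont}(c),\dots$. Spoiling plays violate $\gamma$ by D5. By D2 and D3, some spoiling play agrees with $\sigma$. This settles mode $\ms$.

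For the other modes, let $Q$ be the probability measure on spoiling plays obtained by conditioning each round on a $c$-ballot and then moving to the selected successor with the appropriate tag. For a spoiling play and $j\ge n$, let $p_j$ be the probability in the canonical game of its transition out of $(y,j)$, given the ballot. Each finite spoiling prefix has probability at least its $Q$-probability times the product of the factors $(1-\eta_j)p_j$ along it. Summing over the prefixes of a given length and passing to the limit gives
\begin{equation}\label{spoil}
\Pr(\mbox{the play is spoiling})\ge\mathbb{E}_Q\prod_{j\ge n}(1-\eta_j)p_j.
\end{equation}
We always have $p_j\ge\eta_j/(|\Gamma|+1)$, and $p_j\ge1-\eta_j$ at each non-faulty step after the first. In mode $\ma$, condition D5 makes the product positive on every spoiling play, so $\sigma$ has positive risk. In mode $\ml$, it makes the product at least
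$$\frac{\eta_n}{|\Gamma|+1}\prod_{j\ge n}(1-\eta_j)^2,$$
a positive number that does not depend on $\sigma$. Hence $(x,n)\nVdash c$.
\end{proof}

Next we obtain a diagram from the logical system. Fix $\phi_0\in\Psi$, and let $o=[A]^r_{\ma}(\top\Un\bot)$ with any superscript $r$. Let $\Sigma$ be the set of subformulae of $\phi_0$ and $o$, and let $\Gamma$ be the set of claims in $\Sigma$. A set $w\subseteq\Sigma$ is an {\em atom} if the conjunction $\hat w$ of its members and of the negations of all other members of $\Sigma$ is consistent. For a set $Y$ of atoms, $\hat Y$ denotes $\bigvee_{w\in Y}\hat w$.

If $c=[C]\Nx\chi$, then let $c^+=\chi$ and call $c$ {\em pending} at every atom. If $c$ has goal $\phi\Un\psi$ or $\phi\Wk\psi$, then let $c^+=c$ and call $c$ pending at $w$ when $\phi\in w$ and $\psi\notin w$. By the Fixed Point axiom,
\begin{align}
&\vdash\hat w\to(c\leftrightarrow[C_c]\Nx c^+),&&\mbox{if $c$ is pending at $w$},\label{pend}\\
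&c\in w\mbox{ iff }\psi\in w,&&\mbox{otherwise}.\label{notpend}
\end{align}
Claim $o$ is pending at every atom and belongs to none.

\begin{definition}
A challenge at atom $w$ is a pair $(M,d)$, where $d\in\Gamma\setminus w$ is pending at $w$ and $M\subseteq w$ is a set of claims pending at $w$ whose coalitions are pairwise disjoint subsets of $C_d$. An answer to it is an atom that contains $c^+$ for each $c\in M$ and does not contain $d^+$.
\end{definition}

\begin{lemma}\label{answers}
If set $Y$ contains all answers to challenge $(M,d)$ at $w$, then
\begin{enumerate}
\item $\vdash\hat w\to[C_d]\Nx(\hat Y\vee d^+)$,
\item $\vdash\hat w\to[C_d\setminus C_e]\Nx(e^+\to\hat Y\vee d^+)$ for each $e\in M$.
\end{enumerate}
Moreover, every challenge has an answer.
\end{lemma}
\begin{proof}
The disjunction of all atoms is provable, so $\vdash\bigwedge_{c\in M}c^+\to\hat Y\vee d^+$. Write this as a chain of implications and apply Necessitation for coalition $C_d\setminus\bigcup_{c\in M}C_c$. Then use (\ref{pend}) and Cooperation once for each $c\in M$ to get item 1, or once for each $c\in M\setminus\{e\}$ to get item 2. If there were no answers, then item 1 with $Y=\varnothing$ and (\ref{pend}) would give $d\in w$.
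\end{proof}

The next lemma is where the three temporal rules are used. By a {\em family} we mean one of the following finitely many sets of challenges, taken over all atoms:
\begin{enumerate}
\item[I.] all $(M,d)$ with $e\in M$, for a fixed claim $e=[C](\phi\Un\psi)$;
\item[II.] all $(M,d)$, for a fixed claim $d=[C](\phi\Wk\psi)$;
\item[III.] all $(M,d)$ with $e\in M$, for fixed claims $d,e$ of mode $\ma$ such that $\lo(e)\le\hi(d)$.
\end{enumerate}

\begin{lemma}\label{ranks}
For each family, natural numbers (ranks) can be assigned to the atoms so that each challenge from this family at an atom $w$ has an answer of smaller rank than $w$.
\end{lemma}
\begin{proof}
Let $R_0=\varnothing$, and let $R_{n+1}$ consist of the atoms at which each challenge from the family has an answer in $R_n$. These sets increase and stabilize. Let $Y$ be the complement of their union. It suffices to prove that $Y$ is empty, since the least $n$ with $w\in R_n$ is then a suitable rank. At each $w\in Y$ there is a challenge from the family with all answers in $Y$.

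\noindent{\bf Case I:} Let $\theta=e\wedge\neg\hat Y$ and $\alpha=\psi\vee(\phi\wedge[C]\Nx\theta)$. The Fixed Point axiom gives $\vdash\alpha\to e$. For $w\in Y$ and its challenge $(M,d)$, Lemma~\ref{answers} gives
$$\vdash\hat w\to\neg\psi\wedge[C_d\setminus C]\Nx(\theta\to d^+).$$
By Cooperation and (\ref{pend}), $\vdash\hat w\wedge\alpha\to d$. Since $d\notin w$, we get $\vdash\alpha\to\neg\hat w$. Thus $\vdash\alpha\to\theta$, and Induction yields $\vdash e\to\neg\hat Y$. Each atom in $Y$ contains $e$, so $Y$ is empty.

\noindent{\bf Case II:} Let $\theta=\hat Y\vee d$. Lemma~\ref{answers} gives $\vdash\hat Y\to\phi\wedge[C]\Nx\theta$. Together with the Fixed Point axiom for $d$, this proves the premise of Coinduction. Hence $\vdash\hat Y\to d$. No atom in $Y$ contains $d$, so $Y$ is empty.

\noindent{\bf Case III:} Let $\gamma_d=\phi\Un\psi$ and $\gamma_e=\phi'\Un\psi'$. If $Y$ is nonempty, then $C_e\subseteq C_d$, and Lemma~\ref{answers} gives
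$$\vdash\hat Y\to\phi\wedge e\wedge\neg\psi'\wedge[C_d\setminus C_e]\Nx(e\to\hat Y\vee d).$$
Progress yields $\vdash\hat Y\to d$, although no atom in $Y$ contains $d$.
\end{proof}

\begin{lemma}\label{atomtree}
For each atom $w$ there is a diagram with a node at which the true members of $\Sigma$ are exactly those in $w$.
\end{lemma}
\begin{proof}
Let $N$ exceed all ranks. Divide the step numbers into consecutive blocks of length $N$. Assign a family to each block so that each family gets infinitely many blocks. We build a tree whose nodes carry atoms, with $L(x)$ consisting of the variables and claims in the atom of $x$. The root carries $w$ and tag $\mathit{none}$. Each node gets one child for each applicable instance of D1--D3 and no other children. A step is faulty iff its tag is $\mathit{open}(c)$, or $\mathit{cont}(c)$ for a claim $c$ of mode $\ms$.

It remains to choose the atom of a child. Let $w_0,\dots,w_n$ be the atoms on the path from the root to its parent. For $c\in\Gamma$ and $i\le n$, call $(c,i)$ {\em undecided} if $c$ has a $\Nx$-goal and $i=n$, or if $c$ has another goal and is pending at all of $w_i,\dots,w_n$. Let $M$ consist of the claims of the undecided attempts running at step $n$. Let $d=c$ if the child has tag $\mathit{open}(c)$ or $\mathit{cont}(c)$ and $(c,i)$ is undecided, where $i\le n$ is the latest step tagged $\mathit{open}(c)$. Otherwise let $d=o$. The child receives an answer to $(M,d)$. If this challenge is in the family of the current block, we choose an answer of smaller rank for that family.

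The pair $(M,d)$ is indeed a challenge at $w_n$. The conditions $M\subseteq w_n$ and $d\notin w_n$ follow from the definitions of an attempt and of D2 when $i=n$, and from the choice of $w_n$ when $i<n$. Running attempts have disjoint coalitions. These are subsets of $C_d$ because agents outside $C_d$ vote $\mathit{idle}$. Since a rank cannot decrease $N$ times in a row,
\begin{equation}\label{nofamily}
\mbox{no infinite path has all but finitely many challenges in one family.}
\end{equation}

To verify D4, take a binding attempt $(c,i)$. A $\Nx$-goal is met at the next node. For the other goals, suppose first that $w_n$ is the first atom from $w_i$ on at which $c$ is not pending. Then $c\in w_n$, so the goal is met by (\ref{notpend}). Suppose now that $c$ stays pending forever. Then a $\Wk$-goal is met, and a sure $\Un$-goal contradicts (\ref{nofamily}) for a family of type I. If $c$ has mode $\ma$, then the path has finitely many faults. Hence the second component of its challenges is eventually a fixed claim $d$ of mode $\ma$, possibly $o$. The late ballots are $d$-ballots and the late steps are clean for $c$, so $\lo(c)\le\hi(d)$. This contradicts (\ref{nofamily}) for a family of type III.

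To verify D5, take a path with tags $\mathit{open}(c),\mathit{cont}(c),\dots$. A $\Nx$-goal is violated at the next node. For the other goals, the first atom at which $c$ is not pending does not contain $c$. By (\ref{notpend}), it contains neither argument of the goal, which is therefore violated. If there is no such atom, then a $\Un$-goal is violated, and a $\Wk$-goal contradicts (\ref{nofamily}) for a family of type II. In mode $\ma$, only the first step is faulty.
\end{proof}

\begin{theorem}[completeness]\label{weak}
If $\phi_0\in\Psi$ and $\nvdash\phi_0$, then $\phi_0$ is false in a state of a countable locally finite game.
\end{theorem}
\begin{proof}
Some atom does not contain $\phi_0$. Apply Lemma~\ref{atomtree} and then Lemma~\ref{truth}.
\end{proof}

Logics with ``until'' are normally not compact. However, Naumov and Ros observed that without the empty coalition a profile of votes can support only finitely many claims~\cite{nr}.\footnote{We use this idea but not their strong completeness theorem, which needs a correction as stated. In their notation, the set $\{\neg[A]_0\bot\}\cup\{\neg[A]_{1/n}\top\mid n\ge1\}$ is finitely satisfiable but not satisfiable.} The next lemma shows that this observation gives compactness even for arbitrary temporal goals.

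\begin{lemma}\label{compact}
Let $X\subseteq\Phi$ mention neither the empty coalition nor mode $\ml$. If every finite subset of $X$ is satisfiable in a stochastic game, then so is $X$.
\end{lemma}
\begin{proof}
Extend $X$ to a maximal finitely satisfiable set $Z$ in this countable sublanguage. In a disjoint union of games, choose states $s_n$ that satisfy the first $n$ members of $Z$. For each formula of the sublanguage and all large $n$, the formula is true at $s_n$ iff it is in $Z$.

Add a state $z$ at which the true variables are those in $Z$. The actions at $z$ are $\mathit{idle}$ and the claims in $Z$. For a profile $\delta$ of $A$, let $M(\delta)$ consist of the claims $c\in Z$ chosen by all members of $C_c$. Their coalitions are disjoint and nonempty, so $M(\delta)$ is finite.

Consider a claim $d\notin Z$ of the sublanguage such that $C_c\subseteq C_d$ for all $c\in M(\delta)$. One such claim is $[A]\Nx\bot$. Choose $n$ so that $s_n$ agrees with $Z$ on all subformulae of the claims in $M(\delta)\cup\{d\}$. Join the profiles that Lemma~\ref{step} provides at $s_n$ for the claims in $M(\delta)$, and extend the result to a profile of $C_d$. By the same lemma, there is a state $t$ such that each $c\in M(\delta)$ is won from $s_nt$ and $d$ is not. Choose one such $t$ for each $d$, and let these countably many states be the support of $P(z,\delta,\cdot)$.

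We show by induction that $z\Vdash\phi$ iff $\phi\in Z$. Let $\phi$ be a claim $c$. Whenever $n$ and $t$ were chosen with $c\in M(\delta)\cup\{d\}$, states $z$ and $s_n$ agree on the proper subformulae of $c$. Thus $c$ is won from $zt$ iff it is won from $s_nt$. If $c\in Z$, then the profile in which all members choose $c$ shows that $z\Vdash c$, by Lemma~\ref{step}. If $c\notin Z$, extend any profile of $C_c$ by $\mathit{idle}$. The state $t$ chosen for $d=c$ is possible, and $c$ is not won from $zt$. Hence $z\nVdash c$, again by Lemma~\ref{step}.
\end{proof}

\begin{theorem}[strong completeness]\label{strong}
If $X\cup\{\phi\}\subseteq\Psi^+$ and $X\nvdash\phi$, then $X\cup\{\neg\phi\}$ is true in a state of a stochastic game, not necessarily a locally finite one.
\end{theorem}
\begin{proof}
The conjunction of any finite subset of $X\cup\{\neg\phi\}$ is consistent, so it is satisfiable by Theorem~\ref{weak}. Apply Lemma~\ref{compact}.
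\end{proof}

\section{Incompleteness}\label{incompleteness}

Neither condition in Theorem~\ref{strong} can be dropped. A system is {\em finitary} if each derivation uses finitely many hypotheses. It is strongly sound and strongly complete for a class of games if derivability from a set of hypotheses coincides with truth in all states of these games that satisfy the hypotheses.

\begin{theorem}[incompleteness]
No finitary system is strongly sound and strongly complete for language $\Psi$ over all stochastic games, or for language $\Psi^+$ over locally finite games.
\end{theorem}
\begin{proof}
In each case it suffices to give an unsatisfiable set whose finite subsets are satisfiable. For the first case, take $[\varnothing]^0_{\ma}(\top\Un v)$ together with the formulae $([\varnothing]\Nx)^n\neg v$ for all $n\ge0$. A finite subset holds on a deterministic chain that reaches $v$ late enough. For the second case, take the formulae $[A]\Nx(v_n\wedge\bigwedge_{i<n}\neg v_i)$ for all $n\ge0$. Finitely many of them can hold in a finite game, but no profile can serve two of them.
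\end{proof}

\section{Decidability}\label{decidability}

We return to the full language $\Phi$ and prove the converse of Lemma~\ref{truth}: every locally finite game gives rise to a diagram. The difficulty is that a strategy in the game may fail on some plays, whereas D4 allows no exceptions and applies to all attempts at once. The first step is to make the failure of a nearly optimal strategy visible in finite time.

\begin{lemma}\label{alarm}
Let $0<\kappa<1$. Under each measure $\Pr_h^{\sigma,\tau}$,
\begin{enumerate}
\item the probability of reaching a history $h'$ with $\risk(\sigma,h')>\kappa$ is at most $\risk(\sigma,h)/\kappa$,
\item almost every play that reaches no such history satisfies the goal.
\end{enumerate}
Here $h'$ ranges over $h$ and its extensions.
\end{lemma}
\begin{proof}
At the first such history the opponents can switch to a strategy that defeats the goal with probability greater than $\kappa$. This gives item 1. On a play that reaches no such history, the conditional probability of the goal given any prefix is at least $1-\kappa$. By L\'evy's zero-one law, these probabilities converge almost surely to the indicator of the goal.
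\end{proof}

Fix a set $\Gamma$ as at the start of Section~\ref{completeness}, and fix a game. Assume that the game is locally finite if $\Gamma$ contains a claim of mode $\ml$. A {\em record} is a finite or infinite sequence of states $s_0,s_1,\dots$ in which each step $n$ carries a ballot, a fault bit, and a {\em tolerance} $\epsilon_n>0$. Let $L(s)$ consist of the variables and the claims of $\Gamma$ true at $s$. All the terminology of attempts then applies to records.

An attempt $(c,i)$ running at step $n$ {\em prescribes} a distribution on the profiles of $C_c$. Let $h=s_i\dots s_n$. All choices below are fixed in advance.
\begin{enumerate}
\item In modes $\ms$ and $\ma$, the {\em strategy of the attempt} is a witness $\sigma$ of level $\lo(c)$ from $s_i$. The attempt prescribes $\sigma(h)$.
\item In mode $\ml$, before the launch, the attempt prescribes the profile that item 2 of Lemma~\ref{step} provides for $h$.
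\item From its launch step $j$ on, the strategy of such an attempt is a strategy $\sigma$ of level $\lo(c)$ with $\risk(\sigma,s_i\dots s_j)\le\epsilon_j$. The attempt prescribes $\sigma(h)$.
\end{enumerate}
If the ballot has $\lambda<\lo(c)$, then the prescription is replaced by one profile from its support.

A record is {\em legal} if at every step the next state is possible under the product of the prescriptions. By Lemma~\ref{step}, along a legal record a running attempt of mode $\ml$ remains winnable up to its launch, so the prescriptions are defined. By the same lemma, the strategy of a running attempt of mode $\ms$ or $\ma$ remains a witness. An infinite legal record is {\em good} if all its binding attempts succeed. Those of mode $\ms$ always do.

An attempt $(c,i)$ of mode $\ml$ is {\em live} in a finite record $s_0,\dots,s_n$ if it has been launched, it is running at the last step, and all steps from its launch on are clean for $c$. Its risk is then $\risk(\sigma,s_i\dots s_n)$, where $\sigma$ is its strategy. At most $|A|$ attempts are live. Let $\kappa=1/(2|A|)$, and call the record {\em calm} if each live attempt has risk at most $\kappa$. A record with no steps, or with a faulty last step, is calm.

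We now let two players, Voter and Nature, extend a finite legal record $x$. In each round Voter chooses a ballot, and then Nature chooses a next state that keeps the record legal. A new step $n$ has tolerance $\epsilon2^{-n}$, where $\epsilon>0$ is a parameter. There are two kinds of contests.
\begin{enumerate}
\item In the {\em free contest}, Voter may choose any ballot and no new step is faulty. Nature wins if the infinite record is good.
\item In the {\em $c$-contest}, Voter must choose $c$-ballots. If $c$ has mode $\ms$, all new steps are faulty. Otherwise the first new step is faulty, and a later step is faulty iff the record would not be calm without this mark. Nature wins if the infinite record is good and its part from the last state of $x$ on violates $\gamma_c$ and obeys the restriction on faults in D5.
\end{enumerate}
All proper finite extensions of $x$ in a $c$-contest are calm.

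The contests involve no chance. We use Martin's theorem that in a two-player game of perfect information with arbitrary sets of moves and a Borel winning condition, one player has a winning strategy~\cite{martin75}, \cite[Theorem 20.5]{kechris}. Our winning conditions are built from conditions on finite prefixes by countable unions and intersections, so they are Borel.

\begin{lemma}\label{contest}
For all sufficiently small $\epsilon$, Nature has a winning strategy
\begin{enumerate}
\item in the free contest from $x$, if $x$ is calm,
\item in the $c$-contest from $x$, if $c$ is false at the last state of $x$.
\end{enumerate}
\end{lemma}
\begin{proof}
Suppose that Voter has a winning strategy. Let $s$ be the last state of $x$. Let $C=A$ in the first case and $C=C_c$ in the second. Voter's strategy makes the record, including the next ballot, a function of the states visited from $s$ on. Thus it defines a strategy $\sigma^*$ of $C$ in the stochastic game: play the product of the prescriptions, and let the remaining members of $C$ take fixed actions. In the $c$-contest this strategy has level $\hi(c)$, because $\lambda\le\hi(c)$. Every play from $s$ that agrees with $\sigma^*$ yields a legal record won by Voter.

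Fix a strategy $\tau$ of $A\setminus C$ and consider the measure $\Pr_s^{\sigma^*,\tau}$. Condition on a finite record of positive probability, and take an attempt with strategy $\sigma$ that is running at the next step. As long as this attempt is running and its prescriptions are not replaced, its coalition plays $\sigma$ independently of the other agents. Whether this is so at a given step is determined before that step. Up to the first step where it ceases to be so, the process therefore coincides with $\sigma$ played against some strategy of the other agents. Hence the risk of $\sigma$ and Lemma~\ref{alarm} bound the probabilities of events that occur before that step, or on plays where there is no such step.

In particular, for an attempt of mode $\ma$ and a finite record $y$, the probability that the record extends $y$, the attempt keeps running with clean steps after $y$, and the attempt fails, is 0. There are countably many relevant pairs of an attempt and $y$. So almost surely all binding attempts of mode $\ma$ succeed.

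\noindent{\bf Free contest.} A binding attempt of mode $\ml$ is either live in $x$ or launched at a new step. At most $|A|$ attempts are launched at each step. Thus the record fails to be good with probability at most
$$|A|\kappa+|A|\sum_{n\ge0}\epsilon2^{-n}=\frac12+2|A|\epsilon.$$
For small $\epsilon$ this is less than 1. So some play that agrees with $\sigma^*$ is won by Nature, a contradiction.

\noindent{\bf $c$-contest, mode $\ms$.} All new steps are faulty, so all binding attempts have mode $\ms$ and every record is good. Since Voter wins, every play that agrees with $\sigma^*$ satisfies $\gamma_c$. By Lemma~\ref{levels}, $s\Vdash c$, a contradiction.

\noindent{\bf $c$-contest, modes $\ma$ and $\ml$.} No attempt is live after the first new step. Each later fault occurs because the risk of an attempt launched at a new step rises above $\kappa$ while its coalition is still following its strategy. After the fault this attempt is never live again. By item 1 of Lemma~\ref{alarm}, the expected number of these faults is at most
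$$|A|\sum_{n\ge0}\frac{\epsilon2^{-n}}{\kappa}=4|A|^2\epsilon.$$
A binding attempt of mode $\ml$ stays live forever after its launch. All new records are calm, so its risk stays at most $\kappa$. By item 2 of Lemma~\ref{alarm}, almost surely all such attempts succeed.

Thus almost surely the record is good and has finitely many faults. With probability at least $1-4|A|^2\epsilon$, no new step after the first is faulty. Since Voter wins, $\gamma_c$ has probability 1 if $c$ has mode $\ma$, and probability at least $1-4|A|^2\epsilon$ if $c$ has mode $\ml$. This holds for every $\tau$. In mode $\ma$, Lemma~\ref{levels} gives $s\Vdash c$, a contradiction. In mode $\ml$, the assumption $s\nVdash c$ and Lemma~\ref{levels} give a positive lower bound on the risks at $s$ of all strategies of level $\hi(c)$. We get a contradiction once $4|A|^2\epsilon$ is below this bound.
\end{proof}

\begin{theorem}[elimination of probability]\label{elimination}
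Let $\Gamma$ be the set of claims in $\phi\in\Phi$, none of which has the form $[\varnothing]^r_{\ml}\gamma$. Then $\phi$ is satisfiable in a locally finite game iff it is true at a node of a diagram. If $\phi$ does not use mode $\ml$, then this is also equivalent to its satisfiability in an arbitrary stochastic game.
\end{theorem}
\begin{proof}
Lemma~\ref{truth} turns a diagram into a locally finite game. Conversely, let $s\Vdash\phi$. We build a tree of finite legal records with tags, labeling each node by $L$ of its last state. Each node also carries a winning strategy of Nature in some contest, with which its record is consistent. The root is the record $s$, with tag $\mathit{none}$ and a winning strategy for the free contest.

For a node $x$ and a ballot $b$, create the children required by D1--D3. Each is Nature's reply to $b$ under the strategy specified below, and it inherits that strategy.
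\begin{enumerate}
\item For D1, use the strategy of $x$ if $x$ has tag $\mathit{none}$. Otherwise $x$ arose in a $c$-contest and is calm, so use a winning strategy for the free contest from $x$.
\item For D2, use a winning strategy for the $c$-contest from $x$.
\item For D3, use the strategy of $x$.
\end{enumerate}
These strategies exist by Lemma~\ref{contest}. Conditions D1--D3 hold by construction. A path as in D5 follows one winning strategy in a $c$-contest, so D5 holds.

It suffices to check D4 on paths from the root. Each such path is a legal record. If it has infinitely many faults, then its binding attempts have mode $\ms$ and succeed. Otherwise it has finitely many $\mathit{open}$ tags, because these steps are faulty. After the last of them, if any, the strategy changes at most once. From some node on, the path therefore follows a single winning strategy of Nature, and so the whole record is good.
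\end{proof}

\begin{theorem}[decidability]\label{complexity}
For each fixed set $A$ of agents, satisfiability of formulae of $\Phi$ in locally finite games is 2EXPTIME-complete. For formulae with only simple goals it is EXPTIME-complete. For formulae without mode $\ml$, the same holds over all stochastic games.
\end{theorem}
\begin{proof}
We describe diagrams in CTL$^*$, writing $\mathsf A$, $\mathsf E$, $\mathsf F$, and $\mathsf G$ for its usual operators. Treat each claim in $\Gamma$ as a variable, and add variables for the votes, the values of $\lambda$, the tags, and the fault bit. A Boolean invariant says that each node has exactly one ballot and one tag. Each instance of D1--D3 has the form $\mathsf{AG}(\alpha\to\mathsf E\Nx\alpha')$ with Boolean $\alpha$ and $\alpha'$. For a claim $c$ of mode $m$, conditions D4 and D5 are
\begin{align*}
&\mathsf{AG}\big(c\wedge\Nx(\mathit{start}\wedge\Nx(\mathsf G\,\mathit{stay}\wedge\beta_m))\to\gamma_c\big),\\
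&\mathsf{AG}\big(\Nx(\mathit{open}(c)\wedge\Nx\mathsf G\,\mathit{cont}(c))\to\neg\gamma_c\wedge\beta'_m\big).
\end{align*}
Here $\beta_{\ms}=\beta'_{\ms}=\top$ and
\begin{align*}
\beta_{\ma}&=\mathsf{FG}\,\mathit{clean},&
\beta_{\ml}&=\neg\mathit{launch}\Un(\mathit{launch}\wedge\mathsf G\,\mathit{clean}),\\
\beta'_{\ma}&=\mathsf{FG}\,\neg\mathit{fault},&
\beta'_{\ml}&=\Nx\Nx\mathsf G\,\neg\mathit{fault}.
\end{align*}
The Boolean formula $\mathit{start}$ says that all members of $C_c$ vote $c$, formula $\mathit{stay}$ that each votes $\mathit{keep}$ or $\mathit{go}$, formula $\mathit{launch}$ that all vote $\mathit{go}$, and formula $\mathit{clean}$ that the step is clean for $c$.

There are $3(|\Gamma|+3)^{|A|}$ ballots, so the conjunction of these conditions with $\phi$ has polynomial size. By Theorem~\ref{elimination}, it is satisfiable iff $\phi$ is. Satisfiability of CTL$^*$ is in 2EXPTIME~\cite{ej}.

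If all goals are simple, then each conjunct results from one of finitely many fixed CTL$^*$ formulae by substituting Boolean formulae for variables. Every CTL$^*$ formula is equivalent to a formula of the modal $\mu$-calculus~\cite{dam}. Translating the fixed formulae once, we obtain a polynomial reduction to satisfiability of the $\mu$-calculus, which is in EXPTIME~\cite{ej}.

For the lower bounds, $[\varnothing]\gamma$ says that all paths in the graph of possible transitions satisfy $\gamma$. Every countable graph without dead ends is such a graph for a game with one action. Thus CTL$^*$ embeds into $\Phi$, and CTL embeds into $\Psi$. Their satisfiability problems are 2EXPTIME-hard~\cite{vs} and EXPTIME-hard~\cite{fl}, respectively.
\end{proof}

If a formula mentions only the empty coalition, then the proof of Lemma~\ref{truth} needs a single action: vote $\mathit{idle}$, announce nothing, and blacklist nothing. The canonical game restricted to this action is a Markov chain. This gives the 2EXPTIME bound for the logic of~\cite{fg}.

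Qualitative PATL$^*$ also has a modality for winning with positive probability. We finish by showing that, for shared randomness, it is definable in $\Phi$. Related determinacy results are known for finite concurrent reachability games~\cite{dhk} and for countable turn-based games~\cite{kmsw}. We use the theorem that a two-player zero-sum stochastic game with countably many states, finite sets of actions, and a bounded Borel payoff has a value~\cite{martin98,ms}.

\begin{theorem}\label{positive}
In a locally finite game, coalition $C$ has a strategy (of level 2) that achieves $\gamma$ from $s$ with positive probability against every strategy of $A\setminus C$ iff $s\Vdash\neg[A\setminus C]^2_{\ma}\neg\gamma$.
\end{theorem}
\begin{proof}
Call such a strategy {\em positive}. The forward direction is immediate. For the converse, let $B=A\setminus C$, let $R$ be the set of histories from which $C$ has no positive strategy, and suppose that $s\in R$. A profile of $B$ is {\em safe} at $h\in R$ if $ht\in R$ for every state $t$ possible under it. A safe profile exists, since otherwise $C$ could play uniformly once and then continue with a positive strategy. Consider the game on the countably many reachable histories in $R$ in which $B$ is restricted to safe profiles.

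Suppose that from some $h$ in this restricted game a strategy $\sigma$ of $C$ guarantees $\gamma$ with probability at least $p>0$. Let $\sigma'$ play, in its $n$-th round, uniformly with probability $\eta_n$ and according to $\sigma$ otherwise. Let it switch to a positive strategy on leaving $R$. If $B$ uses an unsafe profile with positive probability against $\sigma'$, then the play leaves $R$ with positive probability. If not, then $\gamma$ has probability at least $p\prod_n(1-\eta_n)>0$. So $\sigma'$ is positive, which contradicts $h\in R$.

The restricted game thus has value 0 from each of its histories $h$. Hence $B$ has a strategy $\tau_h$ that uses only safe profiles and has risk at most $1/4$ at $h$ for goal $\neg\gamma$. Let $B$ start with $\tau_s$ and switch to $\tau_h$ whenever the risk of its current strategy at the current history $h$ exceeds $1/2$. By Lemma~\ref{alarm}, each further switch has conditional probability at most $1/2$. So almost surely there is a last strategy, and by the same lemma $\neg\gamma$ holds almost surely.
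\end{proof}

The negation of a simple goal is equivalent to a simple goal. Thus, with shared randomness and over locally finite games, Theorems~\ref{sound} and~\ref{weak} axiomatize qualitative PATL, and Theorem~\ref{complexity} decides qualitative PATL and PATL$^*$.

\section{Conclusion}

Over locally finite games, satisfiability of qualitative statements about the long-term power of coalitions has the same complexity as it has without probability, even when all three modes and all three kinds of randomization occur in one formula. For sure and almost-sure simple goals, the Progress rule completes the familiar fixed-point principles. The contrast between languages with and without the empty coalition, which Naumov and Ros studied for one step, extends to these temporal goals.

Two questions remain open. Our axiomatization does not cover the limit-sure mode or goals that are not simple, although both are decidable. Also, our results do not carry over to games with finitely many states and actions. For example, $\neg[A]^0_{\ma}(\top\Un(v\vee[A]\Nx\neg v))$ is false in all such games, because their positive transition probabilities are bounded away from zero. It is true on an infinite chain that moves to a $v$-state with probability $\eta_n$ at step $n$. A complete system for finite games therefore needs additional principles.

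\end{document}
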